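# How Fast Must Precedents Fade? Sharp Thresholds for Learning under Fairness-in-Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-in-hindsight (FH), introduced by Gupta and Kamble, forbids treating an individual much worse than a similar individual was treated earlier. Its definition lets precedents fade, since the tolerance $K(s)$ may grow with the age $s$ of a precedent. Existing learning guarantees take $K$ constant and rely on special structure, such as informative low decisions, convexity or unimodality. We determine how fast precedents must fade for learning to be possible without such structure. Suppose that contexts have a density on $\mathbb R^d$ and $K(s)\sim\kappa\,(s/\log^{d-1}s)^{1/d}$. Then sublinear regret is attainable for all bounded Lipschitz utility models if and only if $\kappa\ge\kappa_*$, for an explicit constant $\kappa_*$. Above this threshold, the worst-case regret exponent for finite model classes is exactly $\kappa_*/\kappa$. Utilities that change arbitrarily over time have a second sharp threshold, with the same constant. We also find the minimax regret exponents for faster fading, down to the unconstrained exponent $1/2$. The thresholds arise because decisions forced by precedent become precedents themselves, and our main technical step identifies the exact growth rate of this cascade.

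## 1. Introduction

An algorithm that approves loans or offers discounts creates a precedent with every decision. Individual fairness (Dwork et al., 2012) asks that similar people receive similar treatment, and Gupta and Kamble (2021) gave it a temporal form. Suppose that higher decisions are more favorable. A policy is *fair-in-hindsight* if its decisions $x_t$ for the arriving contexts $c_t$ satisfy

$$x_t\ \ge\ x_s-K(t-s)\,\|c_t-c_s\|\qquad\text{for all }s<t.\tag{1}$$

They proposed FH as a safeguard that can be built into a learning algorithm without harming its long-run decisions. They proved this for constant $K$ and a finite set of models that can be told apart using arbitrarily small decisions. Infinite model classes and changing utilities were left open. For constant $K$, some such restriction is unavoidable.

**Example 1.** *A bank can find out whether large loans are profitable only by granting some. If $K$ is constant, one large loan entitles a fixed fraction of all future applicants to sizable loans. The bank risks linear regret whether or not it experiments.*

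Definition (1) contains a remedy, because $K$ may increase. We ask how much fading is needed. A natural guess is that it suffices for each decision to constrain only a vanishing fraction of later individuals. This guess is wrong.

**Example 2.** *Let contexts be uniform on $[0,1]$ and let $K(s)=\kappa s$. A decision $x=1$ directly constrains only about $(2/\kappa)\log T$ of the next $T$ applicants. But their decisions constrain further applicants. There are roughly $((2/\kappa)\log T)^n/n!$ binding chains of $n$ steps, and these numbers sum to $T^{2/\kappa}$. We prove that this count gives the right answer. If $\kappa<2$, one experiment can cause linear regret. If $\kappa\ge2$, every stationary utility model can be learned.*

Our main contribution is to locate this transition in every dimension. Let $\bar\rho$ be the supremum of the context density and $v$ the volume of the unit ball. Put

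$$\kappa_*=\big((d-1)!\,v\,\bar\rho\big)^{1/d},\qquad K_{\rm st}(s)=\Big(\frac{s}{(\log s)^{d-1}}\Big)^{1/d},\qquad K_{\rm ch}(s)=\Big(\frac{s\log s}{(\log\log s)^{d-1}}\Big)^{1/d}.$$

The threshold for sublinear regret is $\kappa_*K_{\rm st}$ for stationary utilities (Theorem 1) and $\kappa_*K_{\rm ch}$ for changing utilities (Theorem 2). Learning is possible at each threshold itself. Beyond the first threshold, the minimax regret against finitely many decision rules falls to its unconstrained order (Theorem 3).

| Growth of $K(s)$ | Minimax regret exponent |
|---|---|
| $\kappa K_{\rm st}(s)$ with $\kappa<\kappa_*$ | $1$ |
| $\kappa K_{\rm st}(s)$ with $\kappa\ge\kappa_*$ | $(2+\kappa_*/\kappa)/3$ |
| $s^{\gamma/d}$ with $1<\gamma<3/2$ | $(4-2\gamma)/(5-2\gamma)$, tight when $K(1)$ is small |
| $s^{\gamma/d}$ with $\gamma\ge3/2$ | $1/2$ |

All our policies satisfy (1) exactly, on every sample path.

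Sections 2 and 3 give motivation and discuss earlier work. Section 4 sets up the model and justifies the benchmark. Section 5 contains the theorems and their proofs, and Section 6 concludes.

## 2. Motivation and Discussion

Fading is a natural feature of the settings that motivate FH.

1. **Law.** An old ruling may govern a nearly identical case while carrying little weight for a loosely related one. Yet each case decided under it is a fresh precedent. Our thresholds measure the balance between aging and this renewal.
2. **Pricing.** In a survey by Jaillet et al. (2024), nearly half of the respondents found a very recent disparity in discounts more unfair than a month-old one.

**The role of the metric.** Under (1), a precedent never fades for an identical context. Fading helps only when exact repeats do not occur, which is why we take contexts with a density. The required rate is roughly $s^{1/d}$, so a metric that takes more attributes into account permits longer-lived precedents.

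## 3. Related Literature

The closest work is Gupta and Kamble (2021), from which we take the definitions, the static benchmark and the idea of exploring with low decisions first. They note that an increasing $K$ models the diminishing influence of the past, but they analyze only constant $K$.

Later work keeps precedents permanent and restricts the utilities. With one context, FH means monotone decisions. Chen (2021) and Jia et al. (2021) show that regret is then linear for Lipschitz utilities and $\tilde\Theta(T^{3/4})$ under unimodality. Jia et al. (2023) treat parametric families. Salem et al. (2025) obtain $\tilde O(\sqrt T)$ for finitely many groups with smooth convex costs satisfying the Polyak–Łojasiewicz inequality.

Other work discards precedents outside a fixed window (Heidari and Krause, 2018; Cohen et al., 2025). Xue et al. (2026) find optimal rates when Lipschitz fairness is imposed within each round, and they list constraints across rounds as an open direction. We know of no earlier result that determines a necessary and sufficient rate of fading.

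Our cascade resembles long-range first-passage percolation (Chatterjee and Dey, 2016; van der Hofstad and Lodewijks, 2023). Their edge weights are independent, whereas ours are coupled through the contexts. Our regime also corresponds to a borderline decay rate that their theorems exclude.

We use several known ideas. Second moments of weighted path counts come from oriented percolation (Cox and Durrett, 1983; Benjamini et al., 1998). Growing clusters from both ends of a path is used by Janson (1999). Our algorithms use batched elimination (Gao et al., 2019) and batched Exp3 (Arora et al., 2012).

## 4. Static and Dynamic Models

**The static model.** Contexts lie in a compact set $\mathcal C\subset\mathbb R^d$, equipped with any norm. Their distribution $\mathcal D$ has a bounded, lower semicontinuous density $\rho$, with $\bar\rho=\sup\rho$. This includes the uniform distribution on any bounded open set. We write $|A|$ for the volume of $A\subset\mathbb R^d$.

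Fix a nondecreasing function $K:\{1,2,\dots\}\to(0,\infty)$. Let $\Phi$ be the set of $K(1)$-Lipschitz decision rules $\phi:\mathcal C\to[0,1]$. It is compact in the supremum norm.

A *model* assigns to each decision $x\in[0,1]$ and context $c$ a utility distribution on $[0,1]$. Its mean $u(x,c)$ is measurable and $R$-Lipschitz in $x$, for a fixed $R\ge1$. Nothing else is assumed. The value of a rule is $V(\phi)=\mathbb E\,u(\phi(c),c)$.

**The dynamic model.** Contexts $c_1,\dots,c_T$ are i.i.d. from $\mathcal D$. In period $t$, the principal sees $c_t$, chooses $x_t$, and observes the resulting utility $U_t$. Policies may randomize and may depend on $T$, $K$ and $\mathcal D$.

**Definition 1** (Gupta and Kamble, 2021). A policy is *fair-in-hindsight* (FH) if (1) holds for every context sequence. It is *fair-across-time* (FT) if $|x_t-x_s|\le K(t-s)\|c_t-c_s\|$ for all $s<t$ and every context sequence.

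Every rule in $\Phi$ is FH. The next result shows that, at both of our thresholds, a principal who knows the model cannot do appreciably better. It is the analogue of Proposition 1 of Gupta and Kamble.

**Proposition 1.** *If $\sum_sK(s)^{-d}=\infty$, then every FH policy has expected total utility at most $T\max_\Phi V+o(T)$.*

*Proof.* Fix $\epsilon>0$ and let $r_j=\min\{\epsilon/K(j),\,j^{-1/d}\}$. By Cauchy condensation, $S_L=v\sum_{j=2}^Lr_j^d\to\infty$. For $t>L$, let $g_t(c)$ be the average of $x_{t-j}$ over those $2\le j\le L$ with $\|c-c_{t-j}\|\le r_j$, and let $g_t(c)=0$ if there are none.

Fix $i\in\{0,1\}$. Draw an arc to period $t-i$ from each period that enters the average $g_t(c_{t-i})$. Given its context, the in-degree and out-degree of a period away from the ends of the horizon are sums of independent indicators. By Lebesgue differentiation, both degrees divided by $S_L$ converge in $L^1$ to the density at that context as $L\to\infty$.

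Along an arc the decision falls by at most $\epsilon$. The changes along all arcs sum to $\sum_tx_t(\text{in-degree}-\text{out-degree})$. Hence the absolute changes have expected sum at most $S_LT(2\bar\rho\epsilon+o_L(1))+O(L^2)$. Since $\rho(c_t)>0$ almost surely, for each $\delta>0$ we can choose $\epsilon$ and then $L$ so that, for large $T$,

$$\sum_{t>L}\mathbb E\big[\,|x_t-g_t(c_t)|+|x_{t-1}-g_t(c_{t-1})|\,\big]\le\delta T.$$

Define $\omega(g)=\iint\big(g(c)-g(c')-K(1)\|c-c'\|\big)_+\,d\mathcal D\,d\mathcal D$. The function $g_t$ is independent of $(c_{t-1},c_t)$. So (1) at lag one gives $\sum_t\mathbb E\,\omega(g_t)\le\delta T$.

Partition $\mathcal C$ into finitely many cells $Q$ of diameter at most $\eta$. Discard null cells, let $q$ be the smallest remaining mass, and pick $z_Q\in Q$. For $g:\mathcal C\to[0,1]$ with cell averages $g_Q$, we have

$$g_Q-g_{Q'}\le K(1)(\|z_Q-z_{Q'}\|+2\eta)+\frac{\omega(g)}{q^2},\qquad \sum_Q\int_Q|g-g_Q|\,d\mathcal D\le K(1)\eta+\frac{2\omega(g)}q.$$

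The rule $\phi(c)=\max_Q(g_Q-K(1)\|c-z_Q\|)_+$ lies in $\Phi$, and by these bounds it is within $4K(1)\eta+3\omega(g)/q^2$ of $g$ in $L^1(\mathcal D)$. Applying this to each $g_t$, the expected total utility is at most

$$T\max_\Phi V+RT\big(\delta+4K(1)\eta+3\delta/q^2\big)+L.$$

Let $T\to\infty$, then $\delta\to0$, then $\eta\to0$. ∎

## 5. Dynamic Model with Learning

The model is now unknown. Utilities are *stationary* if one model governs all periods. They are *changing* if the periods follow an arbitrary fixed sequence of models, with means $u_t$. The regret against a set $\Phi'\subseteq\Phi$ is

$$\sup_{\phi\in\Phi'}\sum_{t=1}^T\mathbb E\,u_t(\phi(c_t),c_t)-\sum_{t=1}^T\mathbb E\,U_t.$$

Unless stated otherwise, $\Phi'=\Phi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on neither $T$ nor the policy. We take $T$ large and ignore the rounding of window lengths.

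### 5.1. Learning under FT

Fading does not help under the two-sided constraint.

**Proposition 2.** *For every $K$, every FT policy has regret $\Omega(T)$ under one of the two models $U=x$ and $U=1-x$.*

*Proof.* Let $1<t<T$. The next context could be $c_{t+1}=c_1$, which would force $x_{t+1}=x_1$. Thus FT requires $|x_t-x_1|\le K(1)\|c_t-c_1\|$. Under one of the models, $x_1$ is at least $1/2$ from the optimal decision. The two regrets therefore sum to at least $\frac{T-2}{4}\,\mathbb P\big(\|c_2-c_1\|\le 1/(4K(1))\big)$. ∎

### 5.2. Learning under FH

**Theorem 1 (Stationary utilities).** *Suppose that $K(s)/K_{\rm st}(s)\to\kappa\in[0,\infty]$.*

1. *If $\kappa\ge\kappa_*$, there is an FH policy with regret $o(T)$ uniformly over all models.*
2. *If $\kappa<\kappa_*$, there are two models such that every FH policy has regret $\Omega(T)$ under one of them.*
3. *Let $\kappa\ge\kappa_*$ and $\theta=\kappa_*/\kappa$. Every finite set of models admits an FH policy with regret at most $T^{\theta+o(1)}$. For every $0<a<\theta$, there are two models such that every FH policy has regret $\Omega(T^a)$ under one of them.*

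**Theorem 2 (Changing utilities).** *Suppose that $K(s)/K_{\rm ch}(s)\to\kappa\in[0,\infty]$. If $\kappa\ge\kappa_*$, there is an FH policy with regret $o(T)$ uniformly over all sequences of models. If $\kappa<\kappa_*$, every FH policy has regret $\Omega(T)$ on some sequence with at most one change.*

In these two theorems, the limit may be replaced by $\liminf$ in the upper bounds and by $\limsup$ in the lower bounds.

Fix $k\ge2$. Let $\mathcal R_T$ be the minimax regret of FH policies over all stationary models against a known set of $k$ rules, maximized over such sets.

**Theorem 3 (Minimax exponents).**

1. *If $K(s)/K_{\rm st}(s)\to\kappa\in[\kappa_*,\infty)$, then $\mathcal R_T=T^{(2+\kappa_*/\kappa)/3+o(1)}$.*
2. *If $K(s)^d\asymp s^\gamma$ with $1<\gamma<3/2$, then $\mathcal R_T\le T^{(4-2\gamma)/(5-2\gamma)+o(1)}$. Equality holds if $K(1)\operatorname{diam}\mathcal C\le1/2$.*
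3. *If $K(s)^d\asymp s^\gamma$ with $\gamma\ge3/2$, then $\sqrt T\lesssim\mathcal R_T\lesssim\sqrt{T\log T}$.*

We prove the upper bounds here and the lower bounds in Section 5.3.

Our policies form a *proposal* $y_t$ and play

$$x_t=\max\Big\{y_t,\ \max_{s<t}\big(x_s-K(t-s)\|c_t-c_s\|\big)\Big\}.\tag{2}$$

This is always FH. We call period $t$ *overridden* if $x_t>y_t$.

A *chain* is a sequence of periods $t_0<\dots<t_n$. Its *cost* is $\sum_iK(t_i-t_{i-1})\|c_{t_i}-c_{t_{i-1}}\|$. Under any FH policy, $x_{t_n}\ge x_{t_0}-\text{cost}$. The number of cheap chains is controlled by

$$\Lambda=\Big(d!\,v\bar\rho\sum_{s\le T}K(s)^{-d}\Big)^{1/d}.$$

**Lemma 1.**

(a) *Given the context of a period, consider the chains of cost at most $1$ that start there. Count each chain once for every period it contains. The expected count is at most $(\Lambda+1)^2e^{\Lambda+1}$.*

(b) *Split the horizon into deterministic intervals, called stages. Suppose that $y_t=\phi_t(c_t)$, where $\phi_t\in\Phi$, $\phi_t\le h\le1$, and $\phi_t$ is pointwise nondecreasing in $t$ within each stage. Then the expected number of overridden periods in a stage preceded by $N$ periods is*

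$$\lesssim\ e^{h\Lambda}\sum_{s\le T}\min(s,N)\,K(s)^{-d}.\tag{3}$$

*Proof.* Let $\lambda=\Lambda+1$. Since $\int e^{-\|z\|}dz=d!\,v$, for every fixed $c$,

$$\mathbb E\,e^{-\lambda K(s)\|c_t-c\|}\le d!\,v\bar\rho\,(\lambda K(s))^{-d}.$$

The right side sums over $s\le T$ to $(\Lambda/\lambda)^d\le1-1/\lambda$. Bound $\mathbf 1\{\text{cost}\le h\}$ by $e^{\lambda(h-\text{cost})}$ and integrate the contexts one at a time, starting from the end of the chain. Part (a) follows from $\sum_{n\ge0}(n+1)(1-1/\lambda)^n=\lambda^2$.

For (b), note that all decisions lie in $[0,h]$. Suppose that $t$ is overridden, and let $s$ attain the maximum in (2). If $s$ lies in the same stage, it must also be overridden, since otherwise

$$x_t\le\phi_s(c_s)-K(1)\|c_t-c_s\|\le\phi_s(c_t)\le y_t.$$

Tracing back, $t$ ends a chain of cost at most $h$ whose first step enters the stage from an earlier one. There are at most $\min(s,N)$ possible first steps of lag $s$. Each contributes at most $e^{\lambda h}\,d!\,v\bar\rho\,(\lambda K(s))^{-d}\,\lambda$ chains in expectation. ∎

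Both threshold functions have the form $K_G=(G^{d-1}G')^{-1/d}$, with $G=\log$ for $K_{\rm st}$ and $G=\log\log$ for $K_{\rm ch}$. The sum of $K_G^{-d}$ up to $T$ is asymptotic to $G(T)^d/d$. Hence

$$\liminf K/K_G\ge\kappa\quad\Longrightarrow\quad\Lambda\le(\kappa_*/\kappa+o(1))\,G(T).\tag{4}$$

Different rules may cross, so trying them in turn would cause overrides. Our algorithm sorts them pointwise. The sorted rules still lie in $\Phi$, and at each context they prescribe the same collection of decisions.

> **Algorithm 1: Fair Exploration by Ascending Sweeps and Tests (FEAST)**
>
> **Input:** a list of rules $\phi^1,\dots,\phi^k\in\Phi$ and lengths $m_1,\dots,m_J$. All proposals pass through (2).
>
> In stage $j=1,\dots,J$:
>
> 1. **Sweep.** Let $\phi^{(1)}\le\dots\le\phi^{(k)}$ be the pointwise order statistics of the list. For $\ell=1,\dots,k$, propose $\phi^{(\ell)}$ for $m_j$ periods. Credit $U_t$ to the entry of rank $\ell$ at $c_t$, breaking ties by index.
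> 2. **Test.** Let $\hat V_i$ be the credit of entry $i$ in this stage divided by $m_j$. The *leader* is an entry maximizing $\hat V_i$. Let $O_j$ be the number of overrides in the stage, and put $e_j=\sqrt{k\log T/m_j}+O_j/m_j$. Replace every entry that trails the leader by more than $2e_j$ with a copy of the leader.
>
> **Exploit.** Propose the last leader in all remaining periods, which form a final stage.

*Proof of the upper bounds in Theorems 1 and 3.* In each overridden period, imagine replacing $U_t$ by a fresh draw at the proposed decision. This changes each $\hat V_i$ by at most $O_j/m_j$. Given the history before the stage, the modified estimate is a sum of $km_j$ independent terms in $[0,1/m_j]$ and has mean $V(\phi^i)$. By Hoeffding's inequality, $|\hat V_i-V(\phi^i)|\le e_j$ with probability at least $1-2T^{-2}$.

While these bounds hold, a best input rule stays in the list. After stage $j$, every entry is within $4e_j$ of it in value, and the leader is within $2e_j$. Also, $\sum_\ell V(\phi^{(\ell)})=\sum_iV(\phi^i)$. Writing $O$ for the total number of overrides, the regret against the input rules is therefore

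$$\lesssim\ m_1+\sum_{j=2}^Jm_j\,\mathbb Ee_{j-1}+T\,\mathbb Ee_J+\mathbb EO.\tag{5}$$

First take $J=1$, so that $O_1=0$. With $\theta=\kappa_*/\kappa\le1$, bounds (3) and (4) give $\mathbb EO\le m_1T^{h\theta+o(1)}$.

- For Theorem 1(1), use a finite $\epsilon$-net of $\Phi$, capped at $h=1-\epsilon$, with $m_1=\lceil\log^2T\rceil$. The regret against $\Phi$ is at most $2R\epsilon T+o(T)$, uniformly over models. Let $\epsilon\to0$ slowly with $T$.
- For Theorem 1(3), use one optimal rule for each model and the same $m_1$. For large $T$, $2e_1$ is below every positive gap between the values of these rules. The leader is then optimal with probability $1-O(T^{-2})$, so the term $T\,\mathbb Ee_1$ drops out.
- For Theorem 3(1), take $m_1=\lceil T^{2(1-\theta)/3}\rceil$.

Now let $K(s)^d\asymp s^\gamma$ with $\gamma>1$, and put $b=\max(2-\gamma,1/2)$. Then $\Lambda$ is bounded and (3) is $O(N^b)$. Set

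$$m_J=\big\lfloor T^{2/(2b+1)}/(2k)\big\rfloor,\qquad m_{j-1}=\big\lfloor m_j^{1/(2b)}/2\big\rfloor,$$

continuing the recursion as long as it stays positive. Then $m_1<4$ and $\mathbb EO_j\lesssim m_{j-1}^b\le\sqrt{m_j}$. Thus $\mathbb Ee_j\lesssim\sqrt{\log T/m_j}$. Since $1-1/(4b)\le b$, we get $m_j\mathbb Ee_{j-1}\lesssim m_j^b\sqrt{\log T}$. Finally, $\mathbb EO\lesssim m_J^b$. So (5) is $O(T^{2b/(2b+1)}\sqrt{\log T})$, which gives parts 2 and 3 of Theorem 3. ∎

*Proof of the upper bound in Theorem 2.* Take an $\epsilon$-net of $\Phi$ with $k$ rules, capped at $h=1-\epsilon$. Use $J=\lfloor(\log T)^{\epsilon/2}\rfloor$ stages of equal length, and propose a single rule throughout each stage. We have $\sum_{s\le T}sK(s)^{-d}\le T(\log T)^{-1+o(1)}$. By (3) and (4), each stage has at most $T(\log T)^{-\epsilon+o(1)}=o(T/J)$ expected overrides, whichever rules are chosen.

Choose the rules by Exp3, using the average utility of a stage as the reward. Its expected regret against any fixed arm is at most $\sqrt{2Jk\log k}$, even when rewards depend on past choices (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The expected reward of a fixed arm in a stage is within $o(1)$ of that rule's mean utility over the stage. The regret is therefore at most $2R\epsilon T+T\sqrt{2k\log k/J}+o(T)$. Let $\epsilon\to0$ slowly. ∎

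### 5.3. Lower bounds on regret under FH

We construct models that can be told apart only by trying a high decision. We then show that this decision binds about as many people as Lemma 1 allows. The difficulty is that many chains might end at the same few people, so counting chains does not suffice.

#### 5.3.1. The spread of a single precedent

Let $G\in\{\log,\log\log\}$ and suppose that $\limsup K/K_G\le\kappa<\infty$. Fix $\theta_0\in(0,\kappa_*/\kappa)$ and $\epsilon\in(0,1/5]$. Choose $\kappa'>\kappa$ and $\rho_0<\rho_1<\bar\rho$ with

$$\big((d-1)!\,v\rho_0\big)^{1/d}=\theta_0\kappa',$$

and put $\hat K=\kappa'K_G$. By lower semicontinuity, there is a ball $B$ on which $\rho>\rho_1$. Shrink it until $\rho_0|B|\le1/2$ and $K(1)\operatorname{diam}B\le\epsilon$. Let $B'$ and $B''$ be the concentric balls with one half and three quarters of its radius.

Independently of everything else, color each period with $c_t\in B$ *red* with probability $\rho_0/\rho(c_t)$. In each period, red contexts then have constant density $\rho_0$ on $B$.

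**Lemma 2.** *Fix $\tau>0$, $h\in(0,1]$ and $0<a<\theta_0h$, with $a<1$ if $G=\log$. There is $p_0>0$ such that the following holds for all large $T$ and every context $c_0\in B'$ in period $0$. With probability at least $p_0$, at least $e^{aG(T)}$ periods $t\le\tau T-1$ have these properties:*

- *$t$ ends a chain from period $0$ of cost at most $h$, all of whose later periods are red;*
- *$c_t\in B''$, and period $t+1$ is not red.*

*Proof.* Write $g=G(T)$. If $G=\log$, decrease $h$ so that $a<\theta_0h<1$. Choose $\eta\in(0,1/2)$, with $\theta_0h<1-2\eta$ if $G=\log$.

**Step 1: Weighted chains.** Choose $s_0$ so that, on $[s_0,\infty)$, $\hat K$ is increasing, $K\le\hat K$, and $1/\hat K$ is less than a quarter of the radius of $B$. Define three sets of integer lags:

$$F=[s_0,T/g^2],\qquad F_{\rm short}=\{s\in F:G(s)\le\eta g\},\qquad F_{\rm long}=\{s\in F:G(s)\ge(1-\eta)g\}.$$

Let $\sigma$ give mass $\hat K(s)^{-d}$ to lag $s$. Then

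$$\sigma(F)\sim\frac{g^d}{d\,\kappa'^d},\qquad \sigma(\{s\})\lesssim \frac{g^{d-1}}s\quad(s\in F).\tag{6}$$

For large $T$, both $F_{\rm short}$ and $F_{\rm long}$ carry at least a fraction $q=\eta^d/2$ of $\sigma(F)$. Define $\lambda$ by $\lambda^d=d!\,v\rho_0\sigma(F)$, so that $\lambda\sim\theta_0g$. Put $n=\lfloor\lambda h/d\rfloor$.

Choose three constants, in this order.

- Take $\delta>0$ so that $\zeta=d-4\delta$ satisfies $\zeta\theta_0h/d>a$.
- Take $M$ so that a Gamma variable of shape $d$ and rate $1$ is at most $M$ with probability $\pi\ge e^{-\delta}$, and its mean $\mu$ conditional on this event exceeds $d-\delta$. Note that $\mu<d$.
- Take an integer $L\ge2$ with $q^{2/L}\ge e^{-\delta}$.

Let $F_i=F_{\rm short}$ if $i\equiv0\pmod L$, let $F_i=F_{\rm long}$ if $i\equiv1\pmod L$, and let $F_i=F$ otherwise. Put $q_i=\sigma(F_i)/\sigma(F)$. Long steps will spread the chains in time, and short steps will spread them in context space.

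A *step* is a pair $y=(s,z)$ of a lag and a displacement, with scaled cost $Y=\lambda\hat K(s)\|z\|$. Let $\nu$ be $\rho_0$ times the product of counting measure and Lebesgue measure on $\mathbb Z\times\mathbb R^d$. Then

$$w_i(y)=\frac{e^{-Y}\,\mathbf 1\{s\in F_i,\ Y\le M\}}{\pi q_i}$$

is a probability density with respect to $\nu$. Under it, the lag has law proportional to $\sigma$ on $F_i$, and $Y$ has the truncated Gamma law.

A chain $\Gamma$ from period $0$ with steps $y_1,\dots,y_j$ has *weight* $W(\Gamma)=\prod_iw_i(y_i)$. Call it *admissible* if:

- $j\le n$ and all its periods after $0$ are red;
- $W(\Gamma)>0$ and $\sum_iY_i\le\lambda h$;
- for each $i\le j$, its first $i$ steps have weight at most $C_0e^{-\zeta i}$.

Here $C_0\ge1$ is chosen below. Prefixes of admissible chains are admissible. An admissible chain has cost at most $h$ and lasts $O(T/g)$ periods. The cost condition alone keeps its contexts in $B''$.

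Let $Z_t$ be the total weight of admissible $n$-step chains ending at $t$ if period $t+1$ is not red, and let $Z_t=0$ otherwise. Put $Z=\sum_tZ_t$. Then $\mathbb EZ$ equals $1-\rho_0|B|$ times the probability that independent steps with densities $w_i$ satisfy the cost and weight conditions.

The cost condition holds with probability $1-o(1)$, because $\mu<d$. By the strong law, there is a constant $C_1$ such that, with probability at least $3/4$, we have $\sum_{i\le j}Y_i\ge(d-2\delta)j-C_1$ for all $j$. Also, $\prod_{i\le j}(\pi q_i)\ge q^2e^{-2\delta j}$. So the weight condition holds on this event with $C_0=e^{C_1}q^{-2}$. Hence

$$\mathbb EZ\ge1/4.\tag{7}$$

**Step 2: Chains rarely merge.** Let $N(\Gamma)$ be the number of admissible chains, of any length, with the same endpoint as $\Gamma$. We claim that there is $\beta=o(1)$ such that, for all $i\le n$,

$$D_i:=\mathbb E\sum_{\Gamma\text{ admissible},\ i\text{ steps}}W(\Gamma)N(\Gamma)\le(1+\beta)^i.\tag{8}$$

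Take two admissible chains $\Gamma,\Gamma'$ with the same endpoint. Both increase in time, so their common periods cut them into consecutive pieces. Each piece is a common step or a *loop*. A loop consists of $l$ steps of $\Gamma$ and $l'$ steps of $\Gamma'$ with common ends and disjoint interiors, where $l+l'\ge3$.

Distinct periods are independent and $\nu$ is translation invariant. After dropping constraints that link different pieces, the expectation is bounded by a product over pieces. A common step contributes at most $\int w_j\,d\nu=1$. A loop contributes at most

$$I=\int f(y)f'(y)\,d\nu(y).$$

Here $f$ is the convolution of the $l$ relevant densities $w_j$. The function $f'$ is the density of the sum of $l'$ steps under $\nu^{\otimes l'}$, restricted to steps in the relevant supports with total scaled cost at most $\lambda h$.

It suffices to show that $\sum_{l,l'}I\le\beta=o(1)$, uniformly in the starting indices of the loop. Each piece uses at least one step of $\Gamma$, so (8) then follows by induction on the number of remaining steps.

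*Loops with $\max(l,l')\ge L$.* Since $\mathbf 1\{\sum Y\le\lambda h\}\le e^{\lambda h-\sum Y}$ and $\pi q_j\le1$, we have $f'\le e^{\lambda h}\tilde f$, where $\tilde f$ is the convolution of $l'$ consecutive densities $w_j$. One of the probability densities $f,\tilde f$ contains both a short step and a long step. Hence

$$I\le e^{\lambda h}\,\|w_{\rm short}*w_{\rm long}\|_\infty.$$

The density $w_{\rm short}$ is bounded by $1/(\pi q)$ and supported on at most $G^{-1}(\eta g)$ lags. By (6), each lag has probability $\lesssim1/G^{-1}((1-\eta)g)$ under $w_{\rm long}$. Therefore

$$\|w_{\rm short}*w_{\rm long}\|_\infty\lesssim\frac{G^{-1}(\eta g)}{G^{-1}((1-\eta)g)}.$$

This ratio is $T^{2\eta-1}$ if $G=\log$, and it is $\exp\big((\log T)^\eta-(\log T)^{1-\eta}\big)$ if $G=\log\log$. In both cases its product with $n^2e^{\lambda h}$ tends to zero. There are at most $n^2$ pairs $(l,l')$, so these loops contribute $o(1)$.

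*Loops with $l,l'<L$.* Every step lies in $S=\{s\in F,\ Y\le M\}$. We have $\nu(S)=M^d/d!$, and under $\nu$ restricted to $S$ the lag has law proportional to $\sigma$. The weights are bounded. So $I$ is at most a constant times the measure of the set of loops with all steps in $S$. This measure is obtained by integrating over any $l+l'-1$ of the steps, since they determine the remaining one.

The two sides of a loop have equal duration. Thus the largest lag is within a factor $L$ of some lag on the other side. Fix the positions of these two steps, which can be done in $O(1)$ ways. Since $l+l'\ge3$, we can take a third step as the determined one and drop its constraints. By (6),

$$I\lesssim\max_s\frac{\sigma(F\cap[s/L,s])}{\sigma(F)}\lesssim\frac1g.$$

There are $O(1)$ such pairs $(l,l')$. This proves (8).

**Step 3: Many distinct endpoints.** Expand $Z^2$ and cut each pair of chains at its last common period. The two tails use disjoint sets of later periods, and the weight of each integrates to at most one. If the shorter head has $i$ steps, the other head has weight at most $C_0e^{-\zeta i}$. Thus

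$$\mathbb EZ^2\le2\sum_{i=0}^nC_0e^{-\zeta i}D_i\lesssim1.$$

By (7) and the Paley–Zygmund inequality, $\mathbb P(Z\ge1/8)\gtrsim1$. Next,

$$\mathbb E\sum_tZ_t^2\le C_0e^{-\zeta n}D_n=o(e^{-ag}).$$

By Markov's inequality, $\sum_tZ_t^2\le e^{-ag}/64$ with probability $1-o(1)$. When both events occur, Cauchy–Schwarz gives

$$\#\{t:Z_t>0\}\ge Z^2\Big/\sum_tZ_t^2\ge e^{ag}.\qquad∎$$

We also need the lemma in reversed time. For $A\subseteq B$, let $H_t(A)$ be the event that $c_t\in B'$ and some chain of cost at most $h+\epsilon$ leads to $t$ from a period $s\ge t-\tau T$ with $c_s\in A$.

**Lemma 3.** *Under the hypotheses of Lemma 2, uniformly over measurable $A\subseteq B$ and $t>\tau T$,*

$$\mathbb P(H_t(A))\gtrsim\min\{1,\ |A|\,e^{aG(T)}\}.$$

*Proof.* Condition on $c_t\in B'$ and apply Lemma 2 to $c_t,c_{t-1},\dots$. With probability at least $p_0$, at least $e^{aG(T)}$ red periods lead to $t$ at cost at most $h$ and are immediately preceded by a non-red period. Condition on $c_t$, the set of red periods and their contexts. The non-red contexts are then independent, and each falls in $A$ with probability at least $(\rho_1-\rho_0)|A|$. If one of these preceding contexts falls in $A$, the additional step costs at most $K(1)\operatorname{diam}B\le\epsilon$. ∎

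For a set $P$ of periods, let $A(P)$ be the union of the balls of radius $r=\epsilon/\hat K(T)$ around their contexts. If these contexts lie in $B''$, then $A(P)\subseteq B$ for large $T$. Suppose that all periods of $P$ precede $t-\tau T$ and have decisions at least $x$. For $A\subseteq A(P)$, FH gives

$$x_t\ge x-h-2\epsilon\quad\text{on }H_t(A).\tag{9}$$

We need volume bounds that hold for all $P$ at once, because the policy chooses $P$ adaptively.

If $G=\log$, then $r^d\asymp(\log T)^{d-1}/T$. By a binomial tail bound, every context has at most $(\log T)^{d+1}$ others within distance $2r$, except with probability smaller than every power of $1/T$. Outside that exceptional event,

$$|A(P)|\gtrsim\frac{\#P}{T\log^2T}\quad\text{for all }P.\tag{10}$$

If $G=\log\log$, the expected number of contexts with another context within distance $2r$ is $O(T^2r^d)=o(T)$. So, with probability $1-o(1)$,

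$$|A(P)|\gtrsim Tr^d\gtrsim1/\log T\quad\text{for all }P\text{ with }\#P\gtrsim T.\tag{11}$$

#### 5.3.2. Case: stationary utilities

Let $p=\mathcal D(B')$. Call period $t$ *low* if $x_t<\epsilon$ and *middle* if $\epsilon\le x_t\le1-\epsilon$. Call it a *trial* if $x_t>1-\epsilon$ and $c_t\in B'$. For $0<\Delta\le1/4$, consider Bernoulli utilities with means

$$u_\pm(x,c)=\tfrac12-\tfrac14\min(x,1-x)\pm\Delta\,\mathbf 1\{c\in B'\}\,(x-1+\epsilon)_+.$$

Under $u_+$, the constant rule $1$ is optimal at every context, and a non-trial with context in $B'$ loses at least $\Delta\epsilon$. Under $u_-$, the constant rule $0$ is optimal at every context, a trial loses at least $\Delta\epsilon$, and a middle period loses at least $\epsilon/4$. For Theorem 3, take any $k$ rules that include these two.

**Part A: A good policy must run trials.** Let $m=\lceil1/(8\Delta^2)\rceil$ and assume $m\le pT/8$. Let $E$ be the event that the first half of the horizon contains at least $m$ trials.

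The models differ only in trials, and each trial has Kullback–Leibler divergence at most $(2\Delta\epsilon)^2/(3/16)\le\Delta^2$. The event $E$ is decided before the outcome of the $m$th trial is seen. The chain rule and Pinsker's inequality give $|\mathbb P_+(E)-\mathbb P_-(E)|\le1/4$.

With probability $1-o(1)$, the first half has at least $pT/4$ contexts in $B'$. So if $\mathbb P_+(E)\le1/2$, the regret under $u_+$ is $\gtrsim\Delta T$. This suffices for every bound below. We may therefore assume $\mathbb P_-(E)\ge1/4$ and work under $u_-$.

**Part B: Trials bind later decisions.**

*Theorem 1(3).* Take $\Delta=1/4$, $\tau=1/8$ and $h=1-4\epsilon$, with $\theta_0$ and $\epsilon$ chosen so that $a<\theta_0h$. On $E$, let $P$ consist of the first trial. Then $|A(P)|\gtrsim1/T$.

Condition on the first half. By Lemma 3 and (9), each $t>3T/4$ has $c_t\in B'$ and $x_t\ge\epsilon$ with probability $\gtrsim T^{a-1}$. Each such period loses at least $\epsilon/4$. The regret is $\gtrsim T^a$.

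*Theorem 1(2).* Keep $\Delta=1/4$ and $\tau=1/8$. Since $\kappa<\kappa_*$, we can arrange that $\theta_0(1-4\epsilon)>1$. Put $h=(1-4\epsilon)/2$ and choose $1/2<a<\min(1,\theta_0h)$.

The first trial occurs at a stopping time, so Lemma 2 applies from that time. With probability $\gtrsim1$, it gives a set $P$ of at least $T^a$ periods before $5T/8$ with contexts in $B''$ and decisions at least $1-\epsilon-h$. By (10), we may also assume $|A(P)|\gtrsim T^{a-1}/\log^2T$.

Condition on the first $5T/8$ periods. Since $2a>1$, Lemma 3 gives $\mathbb P(H_t(A(P)))\gtrsim1$ for every $t>3T/4$. On this event, (9) gives $x_t\ge1-3\epsilon-2h=\epsilon$. The regret is $\gtrsim T$.

*Theorem 3(1).* Let $\theta=\kappa_*/\kappa$ and $\Delta=T^{-(1-\theta)/3}/4$. Trials are now cheap, so a policy could round each forced decision up to $1$. We show that doing so starts a larger cascade.

Take $a\in(\theta/2,\theta)$ and $h=1-4\epsilon$ with $a<\theta_0h$. Split the second half into $J=\lceil2/\theta\rceil$ equal windows, and put $\tau=1/(5J)$. Condition on the history before a window. Suppose that it contains a set $P$ of $N\ge1$ trials for which (10) holds. Choose $A\subseteq A(P)$ with

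$$|A|\asymp\min(N/T,\ T^{-a})/\log^2T.$$

Let $X$ count the periods $t$ in the second half of the window for which $H_t(A)$ occurs. Each of them is middle or a trial. Lemma 3 gives $\mathbb EX\gtrsim|A|T^{1+a}$.

To bound $\mathbb EX^2$, choose a witnessing chain for each of two such periods. Either the chains are disjoint, or we keep the second only from its last period on the first. In both cases we can integrate over distinct periods as in Lemma 1(a). By (4), this gives

$$\mathbb EX^2\le T^{2\theta+o(1)}\big((|A|T)^2+|A|T\big)\le T^{2\theta+o(1)}(|A|T)^2.$$

By Paley–Zygmund, with conditional probability at least $T^{-2(\theta-a)-o(1)}$,

$$X\ge T^{-o(1)}\min(NT^a,\ T).$$

Either half of these periods are middle, or half are trials. In the second case, repeat the argument in the next window. We start with $N\ge m$, and $aJ\ge1$. Failures of (10) have negligible probability. So, with probability at least $T^{-2J(\theta-a)-o(1)}$, there are either $mT^{a-o(1)}$ middle periods or $T^{1-o(1)}$ trials. The regret is therefore at least

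$$T^{-2J(\theta-a)-o(1)}\min(mT^a,\ \Delta T).$$

Letting $a\uparrow\theta$ gives the exponent $(2+\theta)/3$.

*Theorem 3(2).* Here take $\epsilon=1/5$ and any ball $B$ on which $\rho$ is bounded away from zero. Part A still applies. Let $b=2-\gamma$ and $\Delta=T^{-1/(2b+1)}/4$, so that $m^b\asymp\Delta T$.

Decisions fall by at most $1/2$ per period, because $K(1)\operatorname{diam}\mathcal C\le1/2$. So a non-low period followed by a low one is middle. The number of middle periods is thus at least the number of transitions from low to non-low, minus one.

Split the horizon into windows of length $m$, and put $r'=1/(5K(2m))$. With probability $1-o(1)$, each window has at least $pm/2$ contexts in $B'$, and no point is within $r'$ of more than $\log^2T$ contexts of one window. Work on the intersection of this event with $E$.

Call a window *busy* if it has fewer than $pm/4$ low periods. If the horizon contains at least $pm/8$ middle periods, the loss is $\gtrsim m$. Otherwise, every busy window has at least $pm/8$ trials, and one of the following holds.

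- Some window starting before $T/2+2m$ is busy, and so are all later windows. Then there are $\gtrsim T$ trials, and the loss is $\gtrsim\Delta T$.
- A busy window is followed by a non-busy one, or no window starting before $T/2+2m$ is busy. Then there are $\gtrsim m^2$ pairs consisting of a trial and a low period in the next window.

Suppose that $t$ is low and the preceding window contains $N_t$ trials. If $c_{t+1}$ is within $r'$ of one of their contexts, then $t+1$ is not low. Given the past, this has probability $\gtrsim N_tm^{-\gamma}/\log^2T$ whenever the overlap bound holds for that window. In the last case above, these conditional probabilities sum to $\gtrsim m^b/\log^2T$.

One of the three cases has probability $\gtrsim1$. Hence the regret is

$$\gtrsim\min(m,\ \Delta T,\ m^b/\log^2T)=T^{2b/(2b+1)-o(1)},$$

which is the claimed exponent.

*Theorem 3(3).* Use the same ball and $\Delta=2/\sqrt{pT}$. By Part A, the regret is $\gtrsim\min(\Delta T,\Delta m)\asymp\sqrt T$. This completes the proofs of Theorems 1 and 3. ∎

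#### 5.3.3. Case: changing utilities

*Proof of the lower bound in Theorem 2.* Take $G=\log\log$, $\tau=1/8$ and $h=1-4\epsilon$. Since $\kappa<\kappa_*$, we can arrange that $1<a<\theta_0h$.

Let $\delta\in(0,1]$ be a constant chosen below. In the first sequence of models, $U_t=\delta x_t$ throughout. In the second, $U_t=\delta x_t$ for $t\le T/2$ and $U_t=1-x_t$ afterwards. Let $E$ be the event that the first half contains at least $pT/8$ trials. It has the same probability under both sequences.

If $\mathbb P(E)\le1/2$, the regret under the first sequence is $\gtrsim\delta T$.

Otherwise, let $P$ be the set of trials in the first half. By (11), $|A(P)|\gtrsim1/\log T$ with probability at least $1/2-o(1)$. Condition on the first half. Since $e^{aG(T)}=(\log T)^a$ and $a>1$, Lemma 3 and (9) show that $x_t\ge\epsilon$ with probability $\gtrsim1$ for each $t>3T/4$. Thus $\sum_{t>T/2}\mathbb Ex_t\ge\alpha T$, where $\alpha\in(0,1]$ depends on neither $\delta$ nor the policy.

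Under the second sequence, the regret against the rule $0$ is at least $\alpha T-\delta T/2$. Take $\delta=\alpha$. ∎

**Remark.** Without the fairness constraint, the two-model instances of Theorem 1 have regret $O(\log T)$ by ordinary explore-then-commit. Their polynomial or linear regret is caused entirely by precedent.

## 6. Conclusion

Fairness-in-hindsight is compatible with learning every bounded Lipschitz utility model precisely when precedents fade fast enough. We identified the critical rate and its constant for stationary and for changing utilities. In the stationary case, the critical rate lets the learner match, up to $o(T)$, any FH policy that knows the model. With fading of order $s^{3/(2d)}$, exact fairness costs at most a logarithmic factor in minimax regret against a fixed number of rules.

Some questions remain. Our bounds need not meet when $K$ oscillates around a threshold. We do not know whether the condition on $K(1)$ in Theorem 3(2) can be removed. Finally, when $\sum_sK(s)^{-d}<\infty$, Proposition 1 does not apply, and our guarantees concern only the static benchmark. Competing with the best informed FH policy in that regime is open.
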